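# PARITY OF THE TANGENT CONE MULTIPLICITY AS AN OPTIMALITY CONDITION OF POLYNOMIAL OPTIMIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Iori and Ohtsuka obtained a necessary optimality condition for polynomial problems with equality constraints by expressing the limit of the quadratic penalty method as a tangent cone. Their condition says that a certain multiplicity $e$ of this cone is nonzero. We ask which values $e$ can take. We prove, without any constraint qualification, that $e$ is odd at every local minimizer. Although $e$ depends on the equations, its parity depends only on the real feasible set and the gradient of the cost function. Oddness is strictly stronger than the original condition and than the AKKT and CAKKT conditions. Conversely, every feasible point that is not a local minimizer is exposed by an even intersection multiplicity, after a suitable change of the cost function by sums of squares. The size of $e$ also has a meaning. At a local minimizer, the KKT conditions hold for a lift of the problem to jets of order at most $(e-1)/2$, and the localized penalty method converges at the rate $O(r^{-1/e})$ in the penalty parameter $r$. Finally, we determine the largest value of $e$ for $m$ constraints of degree at most $d\ge2$ in $n$ variables.

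**Keywords:** Nonlinear programming, optimality condition, penalty function, tangent cone, multiplicity

## 1. Introduction

A local minimizer need not satisfy the Karush-Kuhn-Tucker (KKT) conditions when the constraints are degenerate. Several conditions remain valid in this situation, including the Fritz-John conditions, the approximate-KKT (AKKT) conditions [1], and their complementary version (CAKKT) [2]. All of them can be affected by the way the constraints are written, and they may accept points that are far from optimal.

We consider the constrained optimization problem (COP)

$$\min_x f(x)\quad\text{s. t. } g(x)=0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ are polynomial. We write $\mathcal X$ for the feasible set and put $h:=g^{\mathrm T}g$. Iori and Ohtsuka [12] start from the localized penalty function

$$P^{\rm loc}(x;r,y):=f(x)+\|x-y\|^2+rh(x). \tag{1.2}$$

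They turn the limit $r\to\infty$ of its stationary points into a tangent cone, compute homogeneous generators $G_1,\dots,G_l$ for this cone, and prove that $G_i(1,\hat x,\hat x)=0$ at every local minimizer $\hat x$.

The polynomials $G_i(1,x,y)$ carry more information than their real zeros. They define a scheme $T\subset\mathbf C^{2n}$, which need not be reduced. Let $e$ be the multiplicity of $T$ at $(\hat x,\hat x)$; it can be found by one more tangent cone computation. The condition of [12] then reads $e\neq0$. This leads to our question: *which values can $e$ take at a local minimizer, and what does the value mean?*

Two examples suggest the answer. At the non-KKT minimizer in Example 1 of [12], we have $e=5$. Now minimize $x_2$ subject to $x_1^3+x_2^3=0$. The feasible set is a line, and the origin is not a minimizer, but it satisfies all the conditions mentioned above except KKT. Here $e=10$. We prove the following results for COP (1.1), with no constraint qualification.

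1. The number $e$ is odd at every local minimizer. Its parity is determined by $\nabla f(\hat x)$ and the real set $\mathcal X$ near $\hat x$ (Theorem 4.2).
2. Parities characterize local optimality. A feasible point $\hat x$ is a local minimizer if and only if no cost function $\sigma_0+\sigma_1\cdot(f-f(\hat x))$, with sums of squares $\sigma_0,\sigma_1$ and $\sigma_0(\hat x)=0$, gives an even intersection multiplicity at $\hat x$ (Theorem 4.3).
3. If $e$ is odd at a feasible point, then the AKKT and CAKKT conditions hold, and so do the KKT conditions of a lift of (1.1) to jets of order at most $(e-1)/2$ (Theorem 5.1). At a local minimizer, the minimizers of (1.2) on a small ball converge at the rate $O(r^{-1/e})$ (Theorem 5.2). Both bounds are attained.
4. For given $n$, $m$, and degree bound $d\geq2$, the largest possible $e$ is given by an explicit formula (Theorem 5.3).

The geometric ingredients have a long history. Limits of rescaled gradient graphs describe characteristic cycles of vanishing cycles [4, 10]. Maxim, Rodriguez, and Wang [17] use them to count the limits of complex critical points under a general linear perturbation. Congruences between real and complex singularities go back to Sullivan [21]; see [18], and see [8] for conormal cycles modulo two. Without constraints, our Theorem 4.1 reduces to a consequence of Khimshiashvili's degree formula [13]. Theorem 4.1 belongs to this circle of ideas, and we prove it directly. We have not found a parity condition, or a converse such as Theorem 4.3, in the literature on constrained optimization.

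On the optimization side, Mai and Magron [15] treat singular minimizers by decomposing the singular locus. Basu and Mohammad-Nezhad [3] study limits and convergence rates of barrier paths, and identify the limits under a general position assumption. Multiplier rules with higher derivatives of $g$ are known from $p$-regularity theory [6]. There, a nontrivial rule requires a regularity assumption, whereas Theorem 5.1 requires none.

Section 2 collects the tools. Section 3 shows that the multiplicities count complex stationary points. Section 4 treats their parity and Section 5 their size. Section 6 contains examples, and Section 7 concludes.

### Notations

The symbol $g_x$ denotes the $n\times m$ matrix with columns $\nabla g_i$. Polynomials are also evaluated on $\mathbf C^n$, and $^{\mathrm T}$ never involves conjugation. The closed real ball of radius $\varepsilon$ about $\hat x$ is $\mathcal B_\varepsilon$, and its boundary is $\mathcal S_\varepsilon$. For a symmetric matrix $Q$, we put $q_Q(x):=(x-\hat x)^{\mathrm T}Q(x-\hat x)$. The word *general* means outside a proper algebraic subset. The Euler characteristic $\chi$ is that of singular homology, with $\chi(\emptyset)=0$.

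## 2. Mathematical Preliminaries

### 2.1. Multiplicities

Let $\mathcal O$ be the local ring of a complex scheme at a point, and let $a_1,\dots,a_k$ be a system of parameters. We use three standard properties of the Hilbert-Samuel multiplicity of $\langle a_1,\dots,a_k\rangle$ [16, §14].

- **(M1)** If the linear parts of the $a_i$ have no common nonzero zero on the tangent cone, it equals the multiplicity of $\mathcal O$, that is, of its maximal ideal.
- **(M2)** If $a_1$ is not a zero divisor, it equals the multiplicity of $\langle a_2,\dots,a_k\rangle$ in $\mathcal O/\langle a_1\rangle$.
- **(M3)** If the scheme is a variety, it equals the local degree of the finite map $(a_1,\dots,a_k)$.

### 2.2. Semialgebraic sets

We use the curve selection lemma, the local conic structure theorem, and Hardt's triviality theorem [5]. The next lemma follows from the triangulation of semialgebraic functions [20].

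**Lemma 2.1.** *Let $u$ be a continuous semialgebraic function on a compact semialgebraic set. For all small $\tau>0$, the inclusions $\{u\le0\}\subset\{u<\tau\}\subset\{u\le\tau\}$ and $\{u\le-\tau\}\subset\{u<0\}$ are homotopy equivalences.*

For $\hat x\in\mathcal X$ and a real polynomial $\varphi$, define the *lower link*

$$L(\varphi):=\{x\in\mathcal X\cap\mathcal S_\varepsilon\mid\varphi(x)<\varphi(\hat x)\}.$$

Its topological type is the same for all small $\varepsilon$. It is empty if and only if $\hat x$ is a local minimizer of $\varphi$ on $\mathcal X$.

### 2.3. Limits of gradients

**Lemma 2.2.** *(a) If real points $x_k$ converge to a point of $\mathcal X$ and $r_k\nabla h(x_k)$ is bounded, then $r_kh(x_k)\to0$.*

*(b) Let $\gamma:[0,1)\to\mathcal X$ be a continuous semialgebraic arc. For all small $t>0$, the following holds. If $x_k\in\mathbf C^n$, $r_k\in\mathbf C$, $x_k\to\gamma(t)$, and $r_k\nabla h(x_k)\to\nu$, then $\nu^{\mathrm T}\gamma'(t)=0$.*

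*Proof.* Part (a) follows from the Łojasiewicz inequality $|h|^\theta\le c\|\nabla h\|$, which holds near the limit point with some $\theta<1$ [14].

For (b), we may assume $h\not\equiv0$ and, after a perturbation, $h(x_k)\ne0$. By Hironaka's theorem [11], the complex hypersurface $h=0$ has an analytic stratification satisfying Thom's condition. This means that every such limit $\nu$ annihilates the tangent space of the stratum at $\lim x_k$. For small $t>0$, the arc stays in one stratum. □

## 3. Tangent Cone and Number of Stationary Points

We recall the construction of [12]. Substitute $r=1/\rho$, $x=\xi/\rho$, and $y=\eta/\rho$ into the components of $P^{\rm loc}_x$, and clear denominators by powers of $\rho$. This gives a set $\mathcal F\subset\mathbf R[\rho,\xi,\eta]$. The Gröbner basis procedure in [12, Lemma 2.1] returns generators $G_i$ of the ideal generated by the lowest-degree forms $A^{\min}$ of all $A\in\langle\mathcal F\rangle$. We take no radical, and we define $T$ by the polynomials $G_i(1,x,y)$.

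It is convenient to describe $T$ without reference to $f$. Let $W\subset\mathbf C^{2n+1}$ be the closure of

$$\{(x,\nu,\rho)\mid\rho\ne0,\ \rho\nu=\nabla h(x)\}.$$

This is an irreducible variety of dimension $n+1$. Let $C\subset\mathbf C^{2n}$ be its scheme-theoretic fiber over $\rho=0$. Then $C$ has pure dimension $n$ and is invariant under nonzero scalings of $\nu$. Its points are the limits of pairs $(x_k,r_k\nabla h(x_k))$ with $|r_k|\to\infty$.

**Lemma 3.1.** *The change of variables $\nu=-\nabla f(x)-2(x-y)$ maps the scheme $T$ isomorphically onto $C$.*

*Proof.* Let $\mathfrak p$ be the ideal of $W$ in the coordinates $(x,y,\rho)$. Once $\rho$ is inverted, the substitution $\xi=\rho x$, $\eta=\rho y$ identifies $\langle\mathcal F\rangle$ with $\mathfrak p$.

If $A\in\langle\mathcal F\rangle$ has order $k$, then $\rho^{-k}A(\rho,\rho x,\rho y)$ is a polynomial in $\mathfrak p$, and its value at $\rho=0$ is $A^{\min}(1,x,y)$. Conversely, let $b\in\mathfrak p$ with $b(x,y,0)\not\equiv0$. For large $N$, the polynomial $A:=\rho^Nb(\xi/\rho,\eta/\rho,\rho)$ belongs to $\langle\mathcal F\rangle$, and $A^{\min}(1,x,y)=b(x,y,0)$. Hence the two ideals agree. □

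From now on, we fix $\hat x\in\mathcal X$.

**Definition 3.1.** Let $\varphi$ be a real polynomial. A point $x\in\mathbf C^n$ is a *candidate* for $\varphi$ if $(x,-\nabla\varphi(x))\in C$. Put $z:=(\hat x,-\nabla\varphi(\hat x))$.

- $e(\varphi)$ is the multiplicity of $\mathcal O_{C,z}$.
- $\mu(\varphi)$ is the multiplicity of the ideal $\langle\nu+\nabla\varphi(x)\rangle$ in $\mathcal O_{C,z}$ if $\hat x$ is an isolated candidate, and $\mu(\varphi):=\infty$ if it is a nonisolated candidate.

Both numbers are zero if $\hat x$ is not a candidate.

By Lemma 3.1, the candidates for $f$ are the complex solutions of the equations of [12]. The number $e(f)$ is the number $e$ of Section 1, and $\mu(f)$ is the intersection multiplicity of $T$ with the diagonal $y=x$. Note that $e(\varphi)$ is always finite and depends on $\varphi$ only through $\nabla\varphi(\hat x)$.

**Lemma 3.2.** *For a general real symmetric matrix $Q$, we have $\mu(f+q_Q)=e(f)$.*

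*Proof.* We may assume $z\in C$. Let $K$ be the tangent cone of $C$ at $z$, and let $H:=\nabla^2f(\hat x)$. By (M1), it suffices that no nonzero $(a,b)\in K$ satisfy $b+(H+2Q)a=0$. This equation has no solution $Q$ if $a=0$, and it imposes $n$ independent conditions on $Q$ if $a\neq0$. The projectivization of $K$ has dimension $n-1$, so a general $Q$ satisfies none of these equations. □

**Lemma 3.3.** *Suppose $\mu(\varphi)<\infty$, and let $\varepsilon>0$ be small. For all sufficiently small $v\in\mathbf C^n$ and $\rho\in\mathbf C\setminus\{0\}$, the equation*

$$\nabla\varphi(x)+\rho^{-1}\nabla h(x)=v \tag{3.1}$$

*has exactly $\mu(\varphi)$ solutions, counted with multiplicity, in the complex ball of radius $\varepsilon$ about $\hat x$. They tend to $\hat x$ as $(v,\rho)\to0$.*

*Proof.* Use the coordinates $(x,v,\rho)$ with $v=\nu+\nabla\varphi(x)$. The fiber of $(v,\rho):W\to\mathbf C^{n+1}$ over the origin is the set of candidates. It meets the closed ball at most in $\hat x$. Hence the part of $W$ with $x$ in the ball is finite over a neighborhood of the origin. Its degree is $\mu(\varphi)$ by (M3) and (M2), because $\rho$ is not a zero divisor on $W$. Over $\rho\ne0$, the fibers are the solution schemes of (3.1). □

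## 4. Parity Condition for Optimality

The following congruence links the complex count of Lemma 3.3 to the real feasible set.

**Theorem 4.1.** *Let $\hat x\in\mathcal X$, and let $\varphi$ be a real polynomial with $\mu(\varphi)<\infty$. Then*

$$\mu(\varphi)\equiv1-\chi(L(\varphi))\pmod2. \tag{4.1}$$

*Proof.* Assume $\hat x=0$ and $\varphi(0)=0$, and put $P_r:=\varphi+rh$.

*Step 1: choice of the radius.* For all small $\varepsilon$ and all $x\in\mathcal X\cap\mathcal S_\varepsilon$, we claim that

$$(x,x)\notin C,\qquad\text{and}\qquad(x,\nabla\varphi(x)+bx)\notin C\ \text{ if }\varphi(x)=0,\ b\in\mathbf R. \tag{4.2}$$

Otherwise, one of the two statements fails along a semialgebraic arc $\gamma$ issuing from the origin. For small $t>0$, we have $\gamma^{\mathrm T}\gamma'>0$. By Lemma 2.2(b), the first statement cannot fail. If the second fails, then $\varphi\circ\gamma=0$, and the same lemma gives $b=0$. The arc then consists of candidates, which contradicts $\mu(\varphi)<\infty$.

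Fix $\varepsilon$ for which (4.2), Lemma 3.3, and the conic structure of $\mathcal X$ with the sign sets of $\varphi$ are valid. Write $\mathcal B$ and $\mathcal S$ for the ball and the sphere.

*Step 2: the boundary.* We claim that there is $\tau_0>0$ such that, for all large $r$, the restriction $P_r|_{\mathcal S}$ has no critical value in $[-\tau_0,\tau_0]$. Otherwise, there are $r_k\to\infty$, $x_k\in\mathcal S$, and $b_k\in\mathbf R$ with

$$P_{r_k}(x_k)\to0,\qquad r_k\nabla h(x_k)=-\nabla\varphi(x_k)-b_kx_k.$$

Since $r_kh(x_k)$ is bounded, we may assume $x_k\to x\in\mathcal X\cap\mathcal S$.

If $|b_k|\to\infty$ along a subsequence, then $-(r_k/b_k)\nabla h(x_k)\to x\neq0$. As $\nabla h(x)=0$, this forces $|r_k/b_k|\to\infty$, so $(x,x)\in C$. If instead $b_k\to b$ along a subsequence, Lemma 2.2(a) gives $\varphi(x)=0$, and $(x,\nabla\varphi(x)+bx)\in C$. Both cases contradict (4.2).

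*Step 3: counting real stationary points.* Fix a small $\tau\in(0,\tau_0]$. By Lemmas 3.3 and 2.2(a), the critical values of $P_r$ in $\mathcal B$ tend to zero. For large $r$, they therefore lie in $(-\tau,\tau)$.

Fix such an $r$, and subtract a small general real linear form from $P_r$. The new function has $\mu(\varphi)$ nondegenerate critical points in the complex ball, and the nonreal ones come in conjugate pairs. The levels $\pm\tau$ are regular for $P_r$ and $P_r|_{\mathcal S}$, so the perturbation does not change the topology of the corresponding sublevel sets. By Step 2 and Morse theory, one cell is attached for each real critical point between these levels. Thus

$$\mu(\varphi)\equiv\chi(\mathcal B\cap\{P_r\le\tau\})-\chi(\mathcal B\cap\{P_r\le-\tau\})\pmod2. \tag{4.3}$$

*Step 4: passing to the feasible set.* For $c=\pm\tau$ and $s\ge0$, put

$$K_s:=\{x\in\mathcal B\mid\varphi(x)\le c,\ h(x)\le s(c-\varphi(x))\}.$$

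These sets increase with $s$. We have $K_{1/r}=\mathcal B\cap\{P_r\le c\}$ and $K_0=\mathcal X\cap\mathcal B\cap\{\varphi\le c\}$. The compact set $\{(x,s)\mid0\le s\le1/r,\ x\in K_s\}$ deformation retracts onto $K_{1/r}$ by increasing $s$. For large $r$, it is also homotopy equivalent to $K_0$, by Lemma 2.1 applied to the function $s$.

Apply Lemma 2.1 again, now to $\varphi$ on $\mathcal X\cap\mathcal B$. For $c=\tau$, the set $K_0$ is homotopy equivalent to the cone $\mathcal X\cap\mathcal B\cap\{\varphi\le0\}$. For $c=-\tau$, it is homotopy equivalent to $\mathcal X\cap\mathcal B\cap\{\varphi<0\}$, and hence to $L(\varphi)$. Substitution into (4.3) gives (4.1). □

We can now state the new necessary condition.

**Theorem 4.2.** *Let $\hat x$ be a feasible point of COP (1.1).*

*(i) If $\hat x$ is a local minimizer or a KKT point, then $e(f)$ is odd. At a local minimizer, $\mu(f)$ is also odd whenever it is finite.*

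*(ii) The parity of $e(f)$ depends only on $\nabla f(\hat x)$ and the germ of the real set $\mathcal X$ at $\hat x$.*

*(iii) If $\mathcal X$ is a $C^2$ submanifold near $\hat x$, then $e(f)$ is odd if and only if $\nabla f(\hat x)$ is orthogonal to the tangent space of $\mathcal X$ at $\hat x$. No assumption on $g_x$ is needed.*

*Proof.* Lemma 3.2 and Theorem 4.1 give

$$e(f)\equiv1-\chi(L(f+q_Q))\pmod2\qquad\text{for general }Q. \tag{4.4}$$

(i) At a local minimizer, $L(f)$ is empty, and so is $L(f+q_Q)$ for positive definite $Q$. At a KKT point, $L(f+q_Q)$ is empty when the eigenvalues of $Q$ are large.

(ii) For two polynomial systems defining the same real germ, choose $Q$ general for both. The right-hand side of (4.4) is the same for both systems.

(iii) If the gradient is orthogonal, $L(f+q_Q)$ is empty when the eigenvalues of $Q$ are large. Otherwise, $\varphi:=f+q_Q$ is a local coordinate on $\mathcal X$, so $\{\varphi<\varphi(\hat x)\}$ is an open half-space in a chart. The inclusions between its intersections with small balls are homotopy equivalences, and for sufficiently different radii they factor through a contractible set. Hence $L(\varphi)$ is contractible and $e(f)$ is even. □

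**Remark 4.1.** The multiplicity of $T$ at a point is the sum of the multiplicities of its components at that point, weighted by their coefficients in the cycle of $T$. Hence *all components with even coefficient can be deleted from $T$ without losing a local minimizer.* This gives a refinement of the equations of [12] that is again a system of equations.

A single parity is not sufficient for optimality. However, every local minimizer of $f$ is also a local minimizer of $\sigma_0+\sigma_1\cdot(f-f(\hat x))$ whenever $\sigma_0$ and $\sigma_1$ are sums of squares and $\sigma_0(\hat x)=0$. The parities for these cost functions do suffice.

**Theorem 4.3.** *A feasible point $\hat x$ is a local minimizer of COP (1.1) if and only if*

$$\mu\big(\sigma_0+\sigma_1\cdot(f-f(\hat x))\big)$$

*is odd or infinite for all sums of squares of polynomials $\sigma_0,\sigma_1$ with $\sigma_0(\hat x)=0$.*

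*Proof.* Necessity follows from Theorem 4.1. For the converse, assume that $\hat x=0$, $f(0)=0$, and the origin is not a local minimizer. Choose a semialgebraic arc $\gamma$ in $\mathcal X$ issuing from the origin, on which $f<0$. After the arc is shortened, its Zariski closure $Y\subset\mathbf C^n$ is an irreducible curve defined over $\mathbf R$, and $g$ vanishes on $Y$. Each real point of the normalization of $Y$ over the origin gives two real half-branches. They correspond to the two signs of a real local parameter $t$.

*Step 1: singling out one half-branch.* On the branch containing $\gamma$, write $f=ct^k+\cdots$, where $\gamma$ corresponds to $t>0$. Then $c<0$. By the weak approximation theorem for valuations, there is a real rational function $u$ on $Y$ with the following expansions.

- On the branch of $\gamma$, we have $u=O(t^k)$ if $k$ is odd, and $u^2=-(1+t)f+O(t^{k+2})$ if $k$ is even. The latter is possible because $-(1+t)f$ is then a square in $\mathbf R[[t]]$.
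- On every other real branch at the origin, $u=1+O(t)$.

Thus $u^2+f$ changes sign on the first branch and is positive on the others. Write $u=b/a$ with real polynomials, and put $F:=b^2+a^2f$. Near the origin, $F$ is negative on exactly one real half-branch of $Y$ and positive on all the others.

*Step 2: making the multiplicity finite.* Let $w_1,\dots,w_s$ be real generators of the ideal of $Y$. Let $p$ be the vector of all the $w_i$ and $x_jw_i$. For a symmetric matrix $M$ and $N\ge1$, put

$$\varphi_N:=p^{\mathrm T}Mp+\|x\|^{2N}F.$$

At each $x\in\mathbf C^n\setminus Y$, the linear map $M\mapsto\nabla(p^{\mathrm T}Mp)(x)$ is onto $\mathbf C^n$. Since $\dim C=n$, the pairs of a matrix $M$ and a candidate for $\varphi_N$ outside $Y$ form a set of dimension at most that of the space of matrices. For general $M$, there are therefore finitely many candidates outside $Y$. Fix a real positive definite $M$ that has this property for all $N$.

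The curve $Y$ does not consist of candidates. Otherwise, Lemma 2.2(b) would make $\varphi_N$ constant, hence zero, along $\gamma$ near the origin, contrary to Step 1. Thus $\mu(\varphi_N)<\infty$ for all $N$.

*Step 3: the lower link.* Put $q:=p^{\mathrm T}Mp$. This is a sum of squares with real zero set $Y\cap\mathbf R^n\subset\mathcal X$. Consider the sets

$$L_{\varepsilon,\delta}:=\{x\in\mathcal X\cap\mathcal S_\varepsilon\mid q(x)+\delta F(x)<0\}.$$

For fixed small $\varepsilon$, exactly one zero $y_\varepsilon$ of $q$ on $\mathcal S_\varepsilon$ has $F<0$, and the others have $F>0$. For small $\delta>0$, the set $L_{\varepsilon,\delta}$ is therefore the sublevel set $\{q/(-F)<\delta\}$ in a compact neighborhood of $y_\varepsilon$ in $\mathcal X\cap\mathcal S_\varepsilon$. It is contractible by Lemma 2.1.

By Hardt's theorem, the topological type of $L_{\varepsilon,\delta}$ is constant on some region $0<\varepsilon<\varepsilon_0$, $0<\delta\le\varepsilon^{2N}$. For this $N$, the lower link $L(\varphi_N)=L_{\varepsilon,\varepsilon^{2N}}$ is contractible. Theorem 4.1 shows that $\mu(\varphi_N)$ is even. Finally, $\varphi_N$ has the required form, with $\sigma_0=q+\|x\|^{2N}b^2$ and $\sigma_1=\|x\|^{2N}a^2$. □

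## 5. Multipliers, Rate of Convergence, and Largest Multiplicity

In this section, $e:=e(f)$. Let $Q$ be general and $\varphi:=f+q_Q$. By Lemmas 3.2 and 3.3, the solutions of (3.1) with $v=0$ near $(\hat x,0)$ form finitely many analytic branches. They have injective parametrizations $x=x_j(t)$, $\rho=t^{k_j}$ with $x_j(0)=\hat x$. If $m_j$ is the multiplicity of the solutions on the $j$-th branch, then

$$\sum_jm_jk_j=e. \tag{5.1}$$

For an integer $\kappa\ge0$, define the *jet lift* of order $\kappa$ of COP (1.1) as

$$\min_{a_0,\dots,a_\kappa\in\mathbf R^n}f(a_0)\quad\text{s. t. }\ g(a(t))\equiv0\pmod{t^{\kappa+1}},\qquad a(t):=\sum_{j=0}^\kappa a_jt^j. \tag{5.2}$$

Its constraints are the coefficients of $1,t,\dots,t^\kappa$. The feasible values of $a_0$ are exactly the points of $\mathcal X$, and $\kappa=0$ gives (1.1). The KKT conditions of (5.2) state that some $\lambda(t)\in\mathbf R[t]^m$ satisfies

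$$t^\kappa\nabla f(a_0)+g_x(a(t))\lambda(t)\equiv0\pmod{t^{\kappa+1}}. \tag{5.3}$$

To see this, differentiate the Lagrangian, which is $f(a_0)$ plus the coefficient of $t^\kappa$ in $\lambda(t)^{\mathrm T}g(a(t))$.

**Theorem 5.1.** *Suppose that $\hat x$ is feasible and $e$ is odd, as is the case at every local minimizer. Then:*

*(i) There are real points $x_k\to\hat x$ and $r_k\to\infty$ such that $\lambda_k:=2r_kg(x_k)$ satisfies*

$$\nabla f(x_k)+g_x(x_k)\lambda_k\to0,\qquad\|\lambda_k\|\,\|g(x_k)\|\to0.$$

*In particular, the AKKT and CAKKT conditions hold.*

*(ii) For some $\kappa\le(e-1)/2$, the jet lift (5.2) has a KKT point with $a_0=\hat x$. In particular, $e=1$ implies the KKT conditions of (1.1).*

*Proof.* Complex conjugation permutes the branches and preserves $m_j$ and $k_j$. By (5.1), some branch is self-conjugate and has odd $k_j=2\kappa+1\le e$. Over each small $\rho>0$, this branch has an odd number of points, so one of them is real. We can therefore choose its parametrization $x(t)$, with $\rho=t^{2\kappa+1}$, to have real coefficients.

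Lemma 2.2(a) gives $\|g(x(t))\|^2=o(t^{2\kappa+1})$. Taking $t\to0^+$ proves (i). Since $g(x(t))$ is analytic, it also follows that $g(x(t))=O(t^{\kappa+1})$. Thus $\lambda(t):=2t^{-\kappa-1}g(x(t))$ is analytic, and the stationarity equation becomes

$$t^\kappa\nabla\varphi(x(t))+g_x(x(t))\lambda(t)=0.$$

Reduction modulo $t^{\kappa+1}$ gives the constraints of (5.2) and condition (5.3). □

By Theorem 4.2(ii), oddness for one polynomial description of $\mathcal X$ implies the AKKT and CAKKT conditions for every polynomial description.

Next, we estimate the sequence on which the construction of [12] is based.

**Theorem 5.2.** *Let $\hat x$ minimize $f$ on $\mathcal X\cap\mathcal B_\varepsilon$, and let $x_r$ minimize $P^{\rm loc}(\cdot\,;r,\hat x)$ on $\mathcal B_\varepsilon$. Then $\|x_r-\hat x\|=O(r^{-1/e})$ as $r\to\infty$.*

*Proof.* Choose a general $Q$ such that $Q$ and $I-Q$ are positive definite. Let $x_r'$ minimize $f+q_Q+rh$ on $\mathcal B_\varepsilon$. Since $\hat x$ is the unique minimizer of $f+q_Q$ on $\mathcal X\cap\mathcal B_\varepsilon$, we have $x'_r\to\hat x$. For large $r$, the point $x_r'$ is therefore stationary and lies on one of the branches. As $k_j\le e$, we get $\|x'_r-\hat x\|=O(r^{-1/e})$.

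Adding the two inequalities that express the minimality of $x_r$ and $x_r'$ gives $q_{I-Q}(x_r)\le q_{I-Q}(x_r')$, which proves the claim. □

**Remark 5.1.** Both bounds are attained for every odd $e$. For $f=x$ and $g=x^{p+1}$ on $\mathbf R$, we have $e=2p+1$. Condition (5.3) requires $\kappa\ge p$, and $|x_r|$ has exact order $r^{-1/e}$.

It remains to determine how large $e$ can be. Put

$$\beta:=\sum_{j=0}^{n-1}\sum_{k=0}^{\min(j,m-1)}\binom jk d^k(d-1)^{j-k}.$$

**Theorem 5.3.** *Let $g_1,\dots,g_m$ have degree at most $d$, where $d\ge2$. At every feasible point and for every polynomial $f$,*

$$e\le1+2(d-1)\beta. \tag{5.4}$$

*Equality holds at the minimizer $\hat x=0$ of $f=\|x\|^2$ when the $g_i$ are general real forms of degree $d$.*

The right-hand side equals $(2d-1)^n$ for $m\ge n$, and it equals $\sum_{k=0}^m2^k\binom nk$ for $d=2$. The proof uses a vector bundle of the kind that Friedland and Ottaviani [7] use to count singular vector tuples. The corresponding count of KKT points for general problems is due to Nie and Ranestad [19].

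*Proof.* Let $\mathcal Q_1$ and $\mathcal Q_2$ be the universal quotient bundles of the two factors of $\mathbf P^{n-1}\times\mathbf P^{m-1}$, and put

$$\mathcal E:=\big(\mathcal Q_1\otimes\mathcal O(d-1,1)\big)\oplus\big(\mathcal Q_2\otimes\mathcal O(d,0)\big).$$

This bundle is globally generated and has rank $n+m-2$. In terms of the hyperplane classes $H_1$ and $H_2$, its top Chern class is

$$\sum_{j=0}^{n-1}H_1^{n-1-j}\big((d-1)H_1+H_2\big)^j\cdot\sum_{k=0}^{m-1}H_2^{m-1-k}(dH_1)^k=\beta H_1^{n-1}H_2^{m-1}.$$

Hence a section has at most $\beta$ isolated zeros. If it has finitely many zeros, their number with multiplicity is exactly $\beta$ [9].

*Upper bound.* We may assume that $h\not\equiv0$, since otherwise $e\leq1$. We may also replace $f$ by its linear part at $\hat x$. Apply Lemmas 3.2 and 3.3 with general $Q$ and $v$. They give an invertible matrix $A=2Q$, a point $y$ with $\nabla h(y)\ne0$, and a value of $r$ for which

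$$A(x-y)+r\nabla h(x)=0 \tag{5.5}$$

has at least $e$ simple solutions. Now regard $r$ as a variable. Let $\Gamma$ be the union of the components of the solution set of (5.5) through these points. Each component is a curve on which $r$ is nonconstant. On each of them, $\nabla h\not\equiv0$, since otherwise $x\equiv y$. Consequently, $x$ is nonconstant too.

The function $r$ has at least $e$ zeros, with multiplicity, on the smooth projective model of $\Gamma$. A zero at which $x$ is finite must be $(x,r)=(y,0)$. By the implicit function theorem, it contributes at most one. At a point where $x$ has a pole of order $a$, the gradient $\nabla h$ has a pole of order at most $(2d-1)a$. By (5.5), $r$ vanishes there to order at most $(2d-2)a$. Therefore

$$e\le1+(2d-2)D,$$

where $D$ is the number of points of $\Gamma$ whose $x$-coordinate lies on a general affine hyperplane.

Write this hyperplane as $\ell(x-y)=1$, with a linear form $\ell$. Substitute $x=y+u/\ell(u)$, and put $\tilde g(u):=\ell(u)^dg(x)$ and $J(u):=\ell(u)^{d-1}g_x(x)$. Their entries are forms of degrees $d$ and $d-1$. Thus

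$$([u],[\lambda])\longmapsto\big(A^{-1}J(u)\lambda\bmod u,\ \ \tilde g(u)\bmod\lambda\big) \tag{5.6}$$

is a section of $\mathcal E$. At each of the $D$ points, $\nabla h\ne0$, so $g\neq0$ and $r$ is determined by $x$. These points give distinct zeros $([x-y],[g(x)])$ of (5.6). The zeros are isolated, because a nearby zero would give a nearby point of $\Gamma$ on the same hyperplane. Hence $D\le\beta$, which proves (5.4).

*Equality.* Let the $g_i$ be forms of degree $d$, and let $\hat x=0$ and $\nabla f(0)=0$. For general $A$, Lemmas 3.2 and 3.3 show that $Ax+r\nabla h(x)=0$ has $e$ solutions near the origin for all large $r$. By homogeneity, the whole solution set scales by $r^{-1/(2d-2)}$. It is therefore finite and has exactly $e$ points, counted with multiplicity.

Consider (5.6) with $y=0$, so that $\tilde g=g$ and $J=g_x$. We claim that, for general $g$ and $A$, no zero has $g(u)=0$ or $J\lambda=0$. At a fixed $u\ne0$, the matrix $J=g_x(u)$ can be prescribed arbitrarily, and Euler's identity gives $J^{\mathrm T}u=d\,g(u)$. A zero with $g(u)=0$ requires

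$$J^{\mathrm T}u=0,\qquad J\lambda\in\mathbf C\,Au.$$

These are $n+m-1$ conditions on $J$ if $u^{\mathrm T}Au\ne0$, and $n+m-2$ conditions if $u^{\mathrm T}Au=0$. In both cases, their number exceeds the dimension of the corresponding set of pairs $([u],[\lambda])$. A zero with $J\lambda=0$ requires $J^{\mathrm T}u\in\mathbf C\lambda$. It is excluded by the same count, with $\lambda^{\mathrm T}\lambda$ in place of $u^{\mathrm T}Au$. This proves the claim.

The zero scheme of (5.6) is thus the scheme of lines $[u]$ on which $\nabla h(u)$ is a nonzero multiple of $Au$. The nonzero solutions of $Ax+r\nabla h(x)=0$ form an unramified cover of it, of degree $2d-2$. So the zero scheme is finite and has length $\beta$. Adding the simple solution $x=0$ gives $e=1+(2d-2)\beta$. □

Theorems 4.2, 5.1, and 5.3 together show that every local minimizer lifts to a KKT point of a jet lift of order at most $(d-1)\beta$. This order does not depend on the degree of $f$. For a fixed number of quadratic constraints, it is polynomial in $n$.

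## 6. Examples

The first example evaluates $e$ on plane curves. The second shows that the candidates of [12] can depend on the scaling of the constraints.

### Example 1 (Plane curves)

Let $n=2$, $m=1$, and $\partial_2f(\hat x)\ne0$. Put $\varphi:=f+q_Q$ with general $Q$, and let $\Delta:=\partial_1\varphi\,\partial_2g-\partial_2\varphi\,\partial_1g$. Near $\hat x$ and for $\rho\neq0$, equation (3.1) with $v=0$ is equivalent to

$$\Delta=0,\qquad\rho\,\partial_2\varphi+2g\,\partial_2g=0.$$

Hence $e$ is the intersection number of $\Delta$ and $g\,\partial_2g$ at $\hat x$, provided that this number is finite. Table 1 lists four cases.

Table 1: Multiplicities at singular points

| $g$ | $f$ | $\hat x$ | $e$ | Local minimizer |
|---|---|---|---|---|
| $(x_1-5)^2-(x_2-4)^3$ | $\frac12(x_1^2+x_2^2)$ | $(5,4)$ | 5 | yes |
| $x_1^3+x_2^3$ | $x_2$ | $(0,0)$ | 10 | no |
| $x_1x_2$ | $x_2$ | $(0,0)$ | 4 | no |
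| $x_1x_2$ | $x_1+x_2$ | $(0,0)$ | 3 | no |

The first row is Example 1 of [12]. On the curve $\Delta=0$, we have $x_1-5=O((x_2-4)^2)$, so $g\,\partial_2g$ has order five. The same computation with $Q=I$ gives $x_2-4\sim-(2/(3r))^{1/5}$ along the penalty path. This is about $-0.23$ at $r=1000$, which explains the slow convergence observed in [12]. The second component of (5.3) requires $\kappa\ge2$. Both Theorems 5.1 and 5.2 are thus sharp for this problem.

In the second row, the lowest-degree forms of $\Delta$ and $g\,\partial_2g$ are $-3x_1^2$ and $3x_2^2(x_1^3+x_2^3)$. They are coprime, so $e=2\cdot5$. The penalty function has real stationary points tending to the origin, given by $x_1=0$ and $1+2x_2+6rx_2^5=0$. Hence the AKKT and CAKKT conditions hold, as does the condition of [12]. The parity condition rejects the point, so it is strictly stronger than each of them.

In the third row, $x_2$ has order two on the smooth curve $\Delta=0$, and $g\,\partial_2g=x_1^2x_2$. The vector $-\nabla f$ is normal to $\mathcal X$ at every point $(t,0)$ with $t\neq0$. It therefore belongs to the limiting normal cone at the origin, but the parity condition still rejects the point.

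In the last row, $\Delta=0$ is tangent to $x_1=x_2$, and $e=3$ does not reject the origin. Theorem 4.3 does, with the cost function $x_1^2+x_2^2f$. Its candidates lie on the two axes and are finite in number by Lemma 2.2(b). Its lower link is one point, so its multiplicity $\mu$ is even.

### Example 2 (Candidate that moves with the scaling)

For a constant $c>0$, consider

$$\min_x\ x_3\quad\text{s. t. }\ x_1^2+x_3x_2^2=0,\quad2c\,x_1x_2=0.$$

For every $c$, the part of $\mathcal X$ with $x_3<0$ is the negative $x_3$-axis, which contains no local minimizer. At the complex point $(-ict,\,t,\,-c^2)$, direct substitution gives $\nabla h=(0,0,-4c^2t^4)$. Taking $r=1/(4c^2t^4)$ and $t\to0$ shows that $(0,0,-c^2)$ is a candidate.

No other point of the negative axis is a candidate. Indeed, for $x_3\ne0,-c^2$, the function $h$ is a square-free quartic form in $x':=(x_1,x_2)$. Hence $\|(\partial_1h,\partial_2h)\|$ has exact order $\|x'\|^3$, while $\partial_3h=O(\|x'\|^4)$.

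Rescaling one constraint therefore moves a real feasible candidate of [12] to any prescribed point of the negative axis. By Theorem 4.2(iii), its multiplicity is even for every $c$, so the parity condition always removes it.

## 7. Conclusion and Future Work

We have studied the multiplicities of the tangent cone that describes the limit of the quadratic penalty method. Their parity gives a necessary optimality condition that needs no constraint qualification and does not depend on the polynomial description of the feasible set. Applied to a family of modified cost functions, parity characterizes local minimizers. The size of the multiplicity bounds the order of a multiplier rule and the convergence exponent of the penalty method, and its largest value is known exactly.

Two questions remain open. Our proof of Theorem 4.3 gives no degree bound for $\sigma_0$ and $\sigma_1$, and such a bound would be a first step toward a finite test. In addition, $\mu(f)$ equals the length of the local ring defined by the equations $G_i(1,x,x)=0$ when $T$ is Cohen-Macaulay at the point, but in general it is only bounded above by this length. We do not know whether the length itself is odd at every local minimizer that is an isolated candidate.

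## References

[1] R. Andreani, G. Haeser, and J.M. Martínez: On sequential optimality conditions for smooth constrained optimization. *Optimization*, **60** (2011), 627–641.

[2] R. Andreani, J.M. Martínez, and B.F. Svaiter: A new sequential optimality condition for constrained optimization and algorithmic consequences. *SIAM Journal on Optimization*, **20** (2010), 3533–3554.

[3] S. Basu and A. Mohammad-Nezhad: On the convergence of critical points on real algebraic sets and applications to optimization. arXiv:2506.20565 (2025).

[4] K. Behrend: Donaldson-Thomas type invariants via microlocal geometry. *Annals of Mathematics*, **170** (2009), 1307–1338.

[5] J. Bochnak, M. Coste, and M.-F. Roy: *Real Algebraic Geometry* (Springer, Berlin, 1998).

[6] O.A. Brezhneva and A.A. Tret'yakov: Optimality conditions for degenerate extremum problems with equality constraints. *SIAM Journal on Control and Optimization*, **42** (2003), 729–745.

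[7] S. Friedland and G. Ottaviani: The number of singular vector tuples and uniqueness of best rank-one approximation of tensors. *Foundations of Computational Mathematics*, **14** (2014), 1209–1242.

[8] J.H.G. Fu and C. McCrory: Stiefel-Whitney classes and the conormal cycle of a singular variety. *Transactions of the American Mathematical Society*, **349** (1997), 809–835.

[9] W. Fulton: *Intersection Theory*, 2nd ed. (Springer, Berlin, 1998).

[10] V. Ginsburg: Characteristic varieties and vanishing cycles. *Inventiones Mathematicae*, **84** (1986), 327–402.

[11] H. Hironaka: Stratification and flatness. In P. Holm (ed.): *Real and Complex Singularities* (Sijthoff and Noordhoff, Alphen aan den Rijn, 1977), 199–265.

[12] T. Iori and T. Ohtsuka: Limit operation in projective space for constructing necessary optimality condition of polynomial optimization problem. *Journal of the Operations Research Society of Japan*, **63** (2020), 114–133.

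[13] G.N. Khimshiashvili: On the local degree of a smooth map. *Soobshcheniya Akademii Nauk Gruzinskoi SSR*, **85** (1977), 309–311 (in Russian).

[14] S. Łojasiewicz: *Ensembles semi-analytiques* (IHES, Bures-sur-Yvette, 1965).

[15] N.H.A. Mai and V. Magron: Sums of squares representations on singular loci. arXiv:2303.05081 (2023).

[16] H. Matsumura: *Commutative Ring Theory* (Cambridge University Press, Cambridge, 1986).

[17] L.G. Maxim, J.I. Rodriguez, and B. Wang: A Morse theoretic approach to non-isolated singularities and applications to optimization. arXiv:2002.00406 (2020).

[18] C. McCrory and A. Parusiński: Complex monodromy and the topology of real algebraic sets. *Compositio Mathematica*, **106** (1997), 211–233.

[19] J. Nie and K. Ranestad: Algebraic degree of polynomial optimization. *SIAM Journal on Optimization*, **20** (2009), 485–502.

[20] M. Shiota: *Geometry of Subanalytic and Semialgebraic Sets* (Birkhäuser, Boston, 1997).

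[21] D. Sullivan: Combinatorial invariants of analytic spaces. In *Proceedings of Liverpool Singularities Symposium I*, Lecture Notes in Mathematics **192** (Springer, Berlin, 1971), 165–168.
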